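# ON SEQUENTIAL OPTIMALITY CONDITIONS FOR ROBUST MULTIOBJECTIVE CONVEX OPTIMIZATION PROBLEMS WITH COUPLED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective convex problems in $\mathbb R^n$ whose objectives share an uncertain parameter. The data are finite and continuous, the uncertainty sets are compact, and each constraint is concave in a parameter ranging over a convex set. With no constraint qualification, we characterize convex hull efficiency by a sequential multiplier rule. The rule uses one fixed scenario, at most $n$ further weighted scenarios, and one multiplier per constraint. If the objectives are also concave in a parameter ranging over a convex set, it characterizes set-based robust efficiency, and the theorem of Lee and Lee is the special case of independent parameters. Under the same concavity, $n$ fixed weighted scenarios suffice for weak and proper efficiency. Examples with biaffine data show that neither count can be lowered in general and that the fixed scenario cannot be replaced by a sequence.

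2020 *Mathematics Subject Classification.* 90C17, 90C25, 90C29, 90C46.

*Key words and phrases.* Robust multiobjective optimization, coupled uncertainty, set-based robust efficiency, convex hull efficiency, sequential optimality conditions.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ri}$ for the convex hull, closure and relative interior. Vectors are ordered componentwise. We put $e:=(1,\dots,1)\in\mathbb R^l$ and
$$\Delta_\delta:=\{w\in\mathbb R^l\mid w\ge\delta e,\ \langle e,w\rangle=1\},\qquad 0\le\delta\le 1/l.$$
For a convex function $h:\mathbb R^n\to\mathbb R$ and $\epsilon\ge0$, let
$$\partial_\epsilon h(x):=\{\xi\in\mathbb R^n\mid h(y)\ge h(x)+\langle\xi,y-x\rangle-\epsilon\ \text{ for all }y\},\qquad \partial h:=\partial_0h.$$
We use the sum rule for finite convex functions freely, together with the following classical facts.

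**Lemma 1.1.**

(a) ([18, Theorem 27.4]) *A point $\bar x$ of a convex set $C$ minimizes a finite convex function $h$ over $C$ if and only if some $\nu\in\partial h(\bar x)$ satisfies $\langle\nu,x-\bar x\rangle\ge0$ for all $x\in C$.*

(b) ([18, Theorem 10.7], [9, Theorem VI.4.4.2]) *Let $T$ be a compact metric space, and let $h:\mathbb R^n\times T\to\mathbb R$ be convex in $x$ and continuous in $t$. Then $h$ is jointly continuous, and $H:=\max_{t\in T}h(\cdot,t)$ satisfies*
$$\partial H(x)=\operatorname{co}\bigcup\{\partial h(\cdot,t)(x)\mid h(x,t)=H(x)\}.$$

(c) ([18, Corollary 37.3.2]) *If $W,Z\subset\mathbb R^l$ are nonempty, closed and convex, and $Z$ is bounded, then $\inf_{w\in W}\sup_{a\in Z}\langle w,a\rangle=\sup_{a\in Z}\inf_{w\in W}\langle w,a\rangle$.*

**Proposition 1.1** (Fenchel–Bunt Theorem [9, Theorem III.1.3.7]). *If $G\subset\mathbb R^n$ is connected, then each point of $\operatorname{co}G$ is a convex combination of $n$ points of $G$.*

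Consider the uncertain multiobjective problem
$$\text{(UMP)}\qquad\min\ f(x,u)=(f_1(x,u),\dots,f_l(x,u))\quad\text{s.t.}\quad g_j(x,v_j)\le0,\ j=1,\dots,m.$$
Here $x\in\mathbb R^n$, all functions are real-valued, $v_j\in\mathcal V_j$, and the scenario $u\in\mathcal U$ is common to all objectives. We allow $m=0$. The following two assumptions are in force everywhere.

**(A1)** $\mathcal U\subset\mathbb R^{q_1}$ is nonempty and compact. Each $f_i(\cdot,u)$ is convex, and each $f_i(x,\cdot)$ is continuous on $\mathcal U$.

**(A2)** $\mathcal V_j\subset\mathbb R^{q_2}$ is nonempty, compact and convex. Each $g_j(\cdot,v_j)$ is convex, and each $g_j(x,\cdot)$ is continuous and concave on $\mathcal V_j$.

A third assumption is made only where stated.

**(C)** $\mathcal U$ is convex, and each $f_i(x,\cdot)$ is concave on $\mathcal U$.

The robust feasible set and the outcome set of $x$ are
$$F:=\{x\mid g_j(x,v_j)\le0\ \text{ for all }v_j\in\mathcal V_j,\ j=1,\dots,m\},\qquad Y(x):=\{f(x,u)\mid u\in\mathcal U\}.$$
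The robust counterpart (RUMP) compares points of $F$ through their outcome sets. Following Ehrgott, Ide and Schöbel [5], we call $\bar x\in F$ *robust efficient* if no $x\in F$ satisfies
$$Y(x)\subset Y(\bar x)-(\mathbb R^l_+\setminus\{0\}).\tag{1.1}$$
Following Bokrantz and Fredriksson [3], we call $\bar x\in F$ *(convex) hull efficient* if no $x\in F$ satisfies
$$Y(x)\subset\operatorname{co}Y(\bar x)-(\mathbb R^l_+\setminus\{0\}).\tag{1.2}$$
Hull efficiency implies robust efficiency. Under (C), every point of $\operatorname{co}Y(\bar x)$ lies below a point of $Y(\bar x)$, so the two notions coincide.

Let $C_\delta:=\{d\mid\langle w,d\rangle>0\text{ for all }w\in\Delta_\delta\}$. We call $\bar x\in F$ *$C_\delta$-efficient* if no $x\in F$ satisfies $Y(x)\subset Y(\bar x)-C_\delta$. The case $\delta=0$ is *weak robust efficiency*. In the spirit of Henig [8], we call $\bar x$ *properly robust efficient* if it is $C_\delta$-efficient for some $\delta>0$.

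The uncertainty is *objective-wise* if $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_l$ and $f_i$ depends on $u$ only through $u_i$. Then $Y(x)$ has the greatest element $(\max_{u_i}f_i(x,u_i))_{i=1}^l$, and both (1.1) and (1.2) reduce to Pareto dominance between these vectors.

Sequential multiplier rules, which need no constraint qualification, were developed for convex programs by Thibault [19] and by Jeyakumar, Lee and Dinh [13]. Versions for deterministic vector problems appear in [4, 17]. Lee and Lee [15, Theorem 2.2] characterized robust efficiency by such a rule, with one multiplier per constraint, assuming (C) and objective-wise uncertainty. Their proof minimizes the sum of the worst-case objectives, and so it depends on the existence of a greatest outcome.

Less is known for coupled uncertainty. The weighted sum and $\epsilon$-constraint methods miss some robust efficient solutions [5]. Bokrantz and Fredriksson [3] gave a necessary condition and a different sufficient condition in terms of nonlinear scalarizing functions, and showed that linear ones do not suffice even for convex problems. Eichfelder and Quintana [6], building on [7], treated weakly efficient solutions through semi-infinite reformulations. We know of no multiplier rule that characterizes efficiency in the sense of (1.1) or (1.2) for convex problems with coupled uncertainty.

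We prove such a rule for hull efficiency under (A1) and (A2), and hence for robust efficiency when (C) also holds (Theorems 2.2 and 3.1). This removes the objective-wise hypothesis from the theorem of Lee and Lee. The main new step is Proposition 2.1, which shows that a single scenario rules out all competitors of an efficient point at once. The rule uses this scenario and at most $n$ others. Under (C), weak and proper efficiency need only $n$ scenarios in all (Theorem 2.3). Both counts are attained by biaffine problems, with three and two objectives respectively.

## 2. Sequential optimality conditions I

Fix $\bar x\in F$. For $w\in\mathbb R^l_+$ and $u\in\mathcal U$, put
$$\sigma(w):=\max_{u'\in\mathcal U}\langle w,f(\bar x,u')\rangle,\qquad h_{w,u}(x):=\langle w,f(x,u)\rangle-\sigma(w).$$
We call $(w,u)$ a *weighted scenario*. Always $h_{w,u}(\bar x)\le0$, with equality exactly when $u$ is a worst case at $\bar x$ for the weights $w$. Let
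$$Z:=\operatorname{co}Y(\bar x),\qquad A:=Z-\mathbb R^l_+,\qquad D:=\{x\in F\mid Y(x)\subset A\},$$
and let $M$ be the set of maximal points of $A$. The set $Z$ is compact, and $A\setminus M=Z-(\mathbb R^l_+\setminus\{0\})$. Therefore
$$\bar x\text{ is hull efficient}\iff Y(x)\cap M\ne\emptyset\ \text{ for every }x\in D.\tag{2.1}$$

**Lemma 2.1.** *The function $\psi(y):=\inf_{w\ge e}[\sigma(w)-\langle w,y\rangle]$ is zero on $M$, positive on $A\setminus M$, and $-\infty$ outside $A$.*

*Proof.* The value $\inf_{w\ge e}\langle w,d\rangle$ is $\langle e,d\rangle$ if $d\ge0$, and $-\infty$ otherwise. By Lemma 1.1(c),
$$\psi(y)=\sup_{a\in Z}\inf_{w\ge e}\langle w,a-y\rangle=\sup\{\langle e,a-y\rangle\mid a\in Z,\ a\ge y\}.$$
The three assertions follow. □

In particular, $y\in A$ if and only if $\langle w,y\rangle\le\sigma(w)$ for all $w\ge0$. This is the familiar description of set relations by support functions (cf. [11]). Let $\mathcal H$ consist of all functions $h_{\mu,u}$ with $\mu\in\mathbb R^l_+$, $u\in\mathcal U$, and all functions $\lambda g_j(\cdot,v)$ with $\lambda\ge0$, $v\in\mathcal V_j$. Then
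$$D=\{x\mid h(x)\le0\text{ for all }h\in\mathcal H\},$$
so $D$ is a closed convex set containing $\bar x$.

In (2.1), the scenario whose outcome lies in $M$ may depend on $x$. The next proposition removes this dependence.

**Proposition 2.1.** *Assume* (A1) *and* (A2), *and let $\bar x$ be hull efficient. Then there exist $\bar u\in\mathcal U$ and $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$ such that, for all $x\in D$,*
$$f(x,\bar u)\in M\quad\text{and}\quad f_i(x,\bar u)=f_i(\bar x,\bar u)+\langle\nu_i,x-\bar x\rangle,\quad i=1,\dots,l.\tag{2.2}$$

*Proof.* Take $z\in\operatorname{ri}D$. By (2.1), there is $\bar u$ with $f(z,\bar u)\in M$. Choose any $\nu_i\in\partial f_i(\cdot,\bar u)(z)$.

Let $x\in D$. Since $z\in\operatorname{ri}D$, we can write $z=tx+(1-t)x'$ with $x'\in D$ and $0<t<1$. Let $a\in A$ satisfy $a\ge f(x,\bar u)$; one such point is $f(x,\bar u)$ itself. By convexity,
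$$f(z,\bar u)\le tf(x,\bar u)+(1-t)f(x',\bar u)\le ta+(1-t)f(x',\bar u).$$
The last vector lies in $A$ and the first is maximal in $A$, so both inequalities are equalities. The second equality gives $a=f(x,\bar u)$. Hence $f(x,\bar u)\in M$.

Now add the subgradient inequalities for $\nu_i$, evaluated at $x$ and $x'$, with weights $t$ and $1-t$. By the first equality above, the result is an equality. Each of the two is therefore tight, so
$$f_i(x,\bar u)=f_i(z,\bar u)+\langle\nu_i,x-z\rangle\qquad(x\in D).$$
This affine minorant of $f_i(\cdot,\bar u)$ is thus exact at $\bar x\in D$. It follows that $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$ and that (2.2) holds. □

For $h\in\mathcal H$, define
$$\begin{aligned}E(h)&:=\{(\xi,\beta)\mid h(x)\ge\langle\xi,x-\bar x\rangle-\beta\text{ for all }x\in\mathbb R^n\}\\&\phantom{:}=\{(\xi,\epsilon-h(\bar x))\mid\epsilon\ge0,\ \xi\in\partial_\epsilon h(\bar x)\}.\end{aligned}\tag{2.3}$$
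Let $K$ be the set of finite sums of elements of $\bigcup_{h\in\mathcal H}E(h)$. Define $K_g$ in the same way from the functions $\lambda g_j(\cdot,v)$ alone. Both are convex cones, and both lie in $\mathbb R^n\times\mathbb R_+$ because $h(\bar x)\le0$. We need the following variant of the asymptotic Farkas lemma used in [13, 14, 15].

**Theorem 2.1** (Theorem of the Alternative). *Assume* (A1) *and* (A2), *and let $P\subset\mathbb R^n\times\mathbb R_+$ be nonempty and convex. Then precisely one of the following is true:*

(i) *some $x\in D$ satisfies $\sup_{(p,\alpha)\in P}[\langle p,x-\bar x\rangle-\alpha]<0$;*

(ii) $(0,0)\in\operatorname{cl}(P+K)$.

*The same holds with $F$ and $K_g$ in place of $D$ and $K$.*

*Proof.* For $x\in D$, the functional $(p,\alpha)\mapsto\langle p,x-\bar x\rangle-\alpha$ is nonpositive on $K$. So (i) excludes (ii).

Suppose (ii) fails. By strong separation, there are $d\in\mathbb R^n$, $\tau\in\mathbb R$ and $\eta>0$ with $\langle p,d\rangle-\tau\alpha\le-\eta$ on $P+K$. Since $\alpha\ge0$ on this set, we may increase $\tau$, and then rescale so that $\tau=1$. As $K$ is a cone, $\langle\xi,d\rangle\le\beta$ for all $(\xi,\beta)\in K$.

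Put $x:=\bar x+d$. For $h\in\mathcal H$ and $\xi\in\partial h(x)$, we have $(\xi,\langle\xi,d\rangle-h(x))\in E(h)$. Hence $h(x)\le0$, and so $x\in D$. Since $P\subset P+K$, (i) holds. The argument for $F$ and $K_g$ is identical. □

The next lemma combines the usual reduction of semi-infinite programming (cf. [16]) with the averaging of scenarios from [14].

**Lemma 2.2.**

(a) *Given $\xi_1,\dots,\xi_N\in\mathbb R^n$ and $\beta_1,\dots,\beta_N\ge0$, there are $t_p\ge0$, at most $n$ of them nonzero, with $\sum_pt_p\xi_p=\sum_p\xi_p$ and $\sum_pt_p\beta_p\le\sum_p\beta_p$.*

(b) *Under* (A1) *and* (A2), *every element of $K$ belongs to a set*
$$\sum_{s=1}^nE(h_{\mu^s,u^s})+\sum_{j=1}^mE(\lambda_jg_j(\cdot,v_j))$$
*in which at most $n$ of $\mu^1,\dots,\mu^n,\lambda_1,\dots,\lambda_m$ are nonzero. For elements of $K_g$, the first sum can be omitted.*

*Proof.* (a) Minimize $\sum_pt_p\beta_p$ subject to $t\ge0$ and $\sum_pt_p\xi_p=\sum_p\xi_p$. This linear program is feasible, is bounded below and has $n$ equality constraints. A basic optimal solution has the required properties.

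(b) Write the element as a sum of pairs $(\xi_p,\beta_p)\in E(h_p)$ and apply (a), noting that $tE(h)\subset E(th)$ for $t\ge0$. Directly from (2.3),
$$h+h'\le h''\ \Longrightarrow\ E(h)+E(h')\subset E(h'').\tag{2.4}$$
For $\lambda,\lambda'>0$, concavity gives
$$\lambda g_j(\cdot,v)+\lambda'g_j(\cdot,v')\le(\lambda+\lambda')\,g_j\Big(\cdot,\frac{\lambda v+\lambda'v'}{\lambda+\lambda'}\Big).$$
So the terms with the same $j$ can be merged. Fill the unused places with zero multipliers. Any decrease of the last coordinate caused by (a) can be restored, because $E(h)+(\{0\}\times\mathbb R_+)=E(h)$. □

We can now prove the main result.

**Theorem 2.2.** *Assume* (A1) *and* (A2), *and let $\bar x\in F$. The following are equivalent:*

(i) *$\bar x$ is a hull efficient solution of* (RUMP) *(equivalently, when* (C) *holds, a robust efficient solution);*

(ii) *there exist $\bar u\in\mathcal U$ and $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$, $i=1,\dots,l$, such that $(0,0)\in\operatorname{cl}(P+K)$, where*
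$$P:=\Big\{\Big(\sum_{i=1}^lw_i\nu_i,\ \alpha\Big)\ \Big|\ w\ge e,\ \alpha\ge-h_{w,\bar u}(\bar x)\Big\};$$

(iii) *there exist $\bar u\in\mathcal U$ and $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$, $i=1,\dots,l$, and sequences $w^k\ge e$, $0\le\epsilon_k\to0$,*
$$\mu^{k,s}\in\mathbb R^l_+,\quad u^{k,s}\in\mathcal U,\quad\xi^{k,s}\in\partial_{\epsilon_k}\langle\mu^{k,s},f(\cdot,u^{k,s})\rangle(\bar x),\qquad s=1,\dots,n,$$
$$\lambda^k_j\ge0,\quad v^k_j\in\mathcal V_j,\quad\zeta^k_j\in\partial_{\epsilon_k}(\lambda^k_jg_j(\cdot,v^k_j))(\bar x),\qquad j=1,\dots,m,$$
*such that, as $k\to\infty$ and for all $s$ and $j$,*
$$r^k:=\sum_{i=1}^lw^k_i\nu_i+\sum_{s=1}^n\xi^{k,s}+\sum_{j=1}^m\zeta^k_j\to0,\tag{2.5}$$
$$h_{w^k,\bar u}(\bar x)\to0,\qquad h_{\mu^{k,s},u^{k,s}}(\bar x)\to0,\qquad\lambda^k_jg_j(\bar x,v^k_j)\to0.\tag{2.6}$$

*In* (iii) *one can also arrange that, for each $k$, at most $n$ of $\mu^{k,1},\dots,\mu^{k,n},\lambda^k_1,\dots,\lambda^k_m$ are nonzero, and that $r^k=r/k$ for a fixed vector $r$. If $D$ is bounded, one can take $r=0$.*

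*Proof.* (i) ⇒ (ii). Take $\bar u$ and $\nu_i$ from Proposition 2.1. The set $P$ lies in $\mathbb R^n\times\mathbb R_+$, and it is convex because $\sigma$ is convex. For $x\in D$, (2.2) and Lemma 2.1 give
$$\sup_{(p,\alpha)\in P}[\langle p,x-\bar x\rangle-\alpha]=\sup_{w\ge e}[\langle w,f(x,\bar u)\rangle-\sigma(w)]=-\psi(f(x,\bar u))=0.$$
Theorem 2.1 now yields (ii).

(ii) ⇒ (iii). Choose $(r,\beta)\in\operatorname{ri}(P+K)$. Since $(0,0)\in\operatorname{cl}(P+K)$, we have $(r/k,\beta/k)\in P+K$ for every $k\ge1$ [18, Theorem 6.1]. Write this point as an element of $P$, with weight $w^k$, plus an element of $K$, and decompose the latter by Lemma 2.2(b).

The last coordinates of the summands are nonnegative, so each is at most $\beta/k$. For the summand from $P$, this gives $0\le-h_{w^k,\bar u}(\bar x)\le\beta/k$. For a summand from $E(h)$, the last coordinate is $\epsilon-h(\bar x)$ by (2.3), so both $\epsilon$ and $-h(\bar x)$ lie in $[0,\beta/k]$. Thus (iii) holds with $\epsilon_k=\beta/k$, $r^k=r/k$ and the stated number of nonzero multipliers.

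Now let $D$ be bounded, and let $K'$ be the projection of $K$ onto $\mathbb R^n$. If $K'\ne\mathbb R^n$, this convex cone lies in a half-space $\{\xi\mid\langle\xi,d\rangle\le0\}$ with $d\ne0$. For $h\in\mathcal H$ and $t>0$, any $\xi\in\partial h(\bar x+td)$ belongs to $K'$, so
$$h(\bar x+td)\le h(\bar x)+t\langle\xi,d\rangle\le0.$$
Then $D$ contains a ray, a contradiction. Hence $P+K$ projects onto all of $\mathbb R^n$, and so does its relative interior [18, Theorem 6.6]. We may therefore choose $r=0$.

(iii) ⇒ (i). Put
$$\phi_k(x):=h_{w^k,\bar u}(\bar x)+\sum_{i=1}^lw_i^k\langle\nu_i,x-\bar x\rangle.\tag{2.7}$$
By the subgradient inequalities for the $\nu_i$ and Lemma 2.1,
$$\phi_k(x)\le h_{w^k,\bar u}(x)\le-\psi(f(x,\bar u))\le0\qquad(x\in D).\tag{2.8}$$
Let $h$ be one of the other $n+m$ members of $\mathcal H$ appearing in (2.6), and let $\xi$ be its $\epsilon_k$-subgradient in (2.5). For $x\in D$,
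$$0\ge h(x)\ge h(\bar x)+\langle\xi,x-\bar x\rangle-\epsilon_k.$$
Add these $n+m$ inequalities to (2.7). By (2.5) and (2.6), there are $0\le\eta_k\to0$, independent of $x$, such that
$$\phi_k(x)\ge-\eta_k(1+\|x-\bar x\|)\qquad(x\in D).\tag{2.9}$$
Letting $k\to\infty$ in (2.8) and (2.9) gives $\psi(f(x,\bar u))=0$. So $f(x,\bar u)\in M$ for all $x\in D$, and (i) follows from (2.1). □

**Remark 2.1.** Theorem 2.2 contains the sequential characterization of Lee and Lee [15, Theorem 2.2]. Suppose that (C) holds and the uncertainty is objective-wise, and let $\bar y$ be the greatest element of $Y(\bar x)$. Then $M=\{\bar y\}$ and $\sigma(w)=\langle w,\bar y\rangle$, and (iii) forces $f(\bar x,\bar u)=\bar y$. Concavity gives
$$h_{\mu,u}+h_{\mu',u'}\le h_{\mu+\mu',u''},\qquad u''_i:=\frac{\mu_iu_i+\mu'_iu'_i}{\mu_i+\mu'_i},$$
where $u_i''\in\mathcal U_i$ is arbitrary if $\mu_i+\mu_i'=0$. Also $(\sum_i(w^k_i-1)\nu_i,0)\in E(h_{w^k-e,\bar u})$. By (2.4), this term and the $n$ moving weighted scenarios merge into one. Thus (iii) holds with $w^k=e$ and a single moving weighted scenario. Up to the sum rule for $\epsilon$-subdifferentials, this is their condition.

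Merging changes neither $r^k$ nor $\lambda^k$. So in their setting, too, at most $n$ constraint multipliers are needed at each step, and stationarity can be made exact when $D$ is bounded. The idea of a residual along one fixed direction comes from the limiting Lagrangian; see [12].

For weak and proper efficiency, concavity saves one scenario, and all the weighted scenarios can be kept fixed.

**Theorem 2.3.** *Assume* (A1), (A2) *and* (C). *Let $\bar x\in F$ and $0\le\delta\le1/l$. The following are equivalent:*

(i) *$\bar x$ is $C_\delta$-efficient;*

(ii) *there exist $\theta_s\ge0$, $w^s\in\Delta_\delta$, $u^s\in\mathcal U$ and $\xi^s\in\partial\langle w^s,f(\cdot,u^s)\rangle(\bar x)$, $s=1,\dots,n$, with $\sum_s\theta_s=1$ and $h_{w^s,u^s}(\bar x)=0$, and sequences $0\le\epsilon_k\to0$, $\lambda^k_j\ge0$, $v^k_j\in\mathcal V_j$ and $\zeta^k_j\in\partial_{\epsilon_k}(\lambda^k_jg_j(\cdot,v^k_j))(\bar x)$, such that*
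$$\sum_{s=1}^n\theta_s\xi^s+\sum_{j=1}^m\zeta^k_j\to0\quad\text{and}\quad\lambda^k_jg_j(\bar x,v^k_j)\to0,\quad j=1,\dots,m.$$

*Hence* (ii) *with $\delta=0$ characterizes weak robust efficiency, and* (ii) *with some $\delta>0$ characterizes proper robust efficiency.*

*Proof.* By (C) and $C_\delta+\mathbb R^l_+=C_\delta$, we have $Y(\bar x)-C_\delta=Z-C_\delta$. A point $y$ lies in this set if and only if $\max_{a\in Z}\min_{w\in\Delta_\delta}\langle w,a-y\rangle>0$. By Lemma 1.1(c), this means that $\langle w,y\rangle<\sigma(w)$ for all $w\in\Delta_\delta$. Put
$$\Phi(x):=\max\{h_{w,u}(x)\mid w\in\Delta_\delta,\ u\in\mathcal U\}.$$
Then $\Phi(\bar x)=0$, and (i) says exactly that $\Phi\ge0$ on $F$.

(i) ⇒ (ii). By Lemma 1.1(a), some $\nu\in\partial\Phi(\bar x)$ satisfies $\langle\nu,x-\bar x\rangle\ge0$ on $F$. Theorem 2.1 with $P=\{(\nu,0)\}$ gives $(-\nu,0)\in\operatorname{cl}K_g$. Lemma 2.2(b) and (2.3) then supply the required sequences, with $\sum_j\zeta^k_j\to-\nu$.

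It remains to represent $\nu$ by $n$ weighted scenarios. Let
$$S:=\{(w,u)\in\Delta_\delta\times\mathcal U\mid h_{w,u}(\bar x)=0\},\qquad\Gamma:=\{(w,u,\xi)\mid(w,u)\in S,\ \xi\in\partial h_{w,u}(\bar x)\}.$$
By joint continuity, both sets are closed, and the functions $h_{w,u}$ with $(w,u)\in S$ are uniformly bounded on the unit ball around $\bar x$. Their subgradients at $\bar x$ are therefore bounded, so both sets are compact. The projections $\Gamma\to S$ and $S\to\Delta_\delta$ have nonempty convex fibres; for the second one this uses (C).

A compact set that maps continuously onto a connected set with connected fibres is itself connected. Indeed, in a partition into two nonempty closed sets, each fibre would lie in one part, and the images of the parts would disconnect the target. Hence $S$ and then $\Gamma$ are connected. So is the projection $G$ of $\Gamma$ onto the $\xi$-space. By Lemma 1.1(b), $\nu\in\operatorname{co}G$, and Proposition 1.1 gives $\nu=\sum_{s=1}^n\theta_s\xi^s$ as required.

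(ii) ⇒ (i). Let $x\in F$. Since $\langle\zeta^k_j,x-\bar x\rangle\le\epsilon_k-\lambda^k_jg_j(\bar x,v^k_j)$, passing to the limit gives $\sum_s\theta_s\langle\xi^s,x-\bar x\rangle\ge0$. Therefore $\Phi(x)\ge\sum_s\theta_sh_{w^s,u^s}(x)\ge0$. □

The first example shows that Theorem 2.2 becomes false if $\bar u$, together with its subgradients, is allowed to depend on $k$. It uses a convex set whose maximal points do not form a closed set, of the kind found in [2].

**Example 2.1.** Let $n=1$, $l=3$, $m=0$, $\bar x=0$, and
$$\mathcal U:=\operatorname{co}\big(\{(\cos t,\sin t,0)\mid0\le t\le\pi/2\}\cup\{(1,0,1)\}\big),$$
$$f(x,u):=(u_1,\ u_2,\ u_3-x(u_2+u_3)).$$
Then (C) holds and $Y(0)=\mathcal U$. If $u\ne(1,0,0)$, then $u_2+u_3>0$, so $f(1,u)\le u$ and $f(1,u)\ne u$. The remaining outcome $(1,0,0)$ lies below $(1,0,1)$. Hence $\bar x$ is not robust efficient.

Now put $t:=1/k$ and
$$\bar u^k:=(\cos t,\sin t,0),\qquad w^k:=\Big(\frac{\cos t}{1-\cos t},\frac{\sin t}{1-\cos t},1\Big)\ge e.$$
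Checking the generators of $\mathcal U$ gives $\sigma(w^k)=(1-\cos t)^{-1}=\langle w^k,\bar u^k\rangle$. So $h_{w^k,\bar u^k}(x)=-x\sin(1/k)$. This function vanishes at $\bar x$, and its derivative tends to zero. Thus (2.5) and (2.6) hold with $\bar u^k$ in place of $\bar u$ and $\mu^{k,1}=0$.

The second example shows that the numbers of scenarios in Theorems 2.2 and 2.3 are sharp for every $n$.

**Example 2.2.** Let $l=3$, $m=0$ and $\bar x=0\in\mathbb R^n$. Let $\mathcal U$ be the unit simplex in $\mathbb R^{3n}$, with points $u=(b_1,\dots,b_{2n},c_1,\dots,c_n)$, and write $b:=\sum_tb_t=1-\sum_pc_p$. Define
$$f(x,u):=\sum_{t=1}^{2n}b_t\,(t,-t^2,0)+\sum_{p=1}^nc_p\,(2p,-4p^2,-1)+\Big(\sum_{p=1}^n(c_p-b)x_p\Big)e.$$
This map is affine in each argument, and $\sigma(\mu)=\max_{t\in\{1,\dots,2n\}}(\mu_1t-\mu_2t^2)$. For $\mu=(4p,1,0)/(4p+1)$, the vertices $c_p=1$ and $b_{2p}=1$ give, respectively,
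$$h_{\mu,u}(x)=x_p\qquad\text{and}\qquad h_{\mu,u}(x)=-(x_1+\dots+x_n).\tag{2.10}$$
Hence $D=\{0\}$. A maximizer of $\langle e,\cdot\rangle$ over $Y(0)$ lies in $M$, so $\bar x$ is robust efficient.

For any weighted scenario $(\mu,u)$, the function $h_{\mu,u}$ is affine. Its only $\epsilon$-subgradient is its gradient, whose $p$th coordinate is $\langle e,\mu\rangle(c_p-b)$. With $\rho_t:=\sigma(\mu)-\mu_1t+\mu_2t^2\ge0$, we have
$$\gamma:=-h_{\mu,u}(0)=\sum_tb_t\rho_t+\sum_pc_p(\rho_{2p}+\mu_3).$$
Unless $\mu_1=\mu_2=0$, the maximum defining $\sigma(\mu)$ cannot be attained at two distinct even integers. By compactness and homogeneity, there is $\kappa\in(0,1]$, depending only on $n$, with $\rho_{2p}+\rho_{2p'}\ge\kappa(\mu_1+\mu_2)$ whenever $p\ne p'$.

Choose an index $p^*$ maximizing $c_p$, and call it the leading index. For $p\ne p^*$,
$$\gamma\ge c_p(\rho_{2p}+\rho_{2p^*}+\mu_3)\ge\kappa\langle e,\mu\rangle c_p.\tag{2.11}$$
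So every non-leading coordinate of the gradient is at most $\gamma/\kappa$. If $\mu\ge e$, then also $\gamma\ge\sum_pc_p$. In that case all coordinates of the gradient are at most $-1$ as soon as $\gamma\le1/3$.

Suppose that Theorem 2.2(iii) held with at most $n-1$ nonzero $\mu^{k,s}$ for each $k$. Then for each $k$ some index is leading for none of these weighted scenarios. By (2.6), the corresponding coordinate of $r^k$ is at most $-1+o(1)$, contradicting (2.5). Thus all $n+1$ weighted scenarios are needed.

Now delete the third objective. The formulas above remain valid with $\mu_3=0$. By (2.10), $\Phi\ge0$ for $\delta\le1/(4n+1)$, so $\bar x$ is both weakly and properly robust efficient. Suppose that Theorem 2.3(ii) held with at most $n-1$ positive $\theta_s$. By (2.11), each of the corresponding scenarios has at most one positive $c_p$, so some index $p$ has $c_p=0$ in all of them. The $p$th coordinate of $\sum_s\theta_s\xi^s=0$ forces $b=0$ in all of them. But then the coordinates of $\sum_s\theta_s\xi^s$ add up to $1$, a contradiction. Thus $n$ weighted scenarios are needed.

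**Remark 2.2.** We have not determined whether the count in Theorem 2.2 can be lowered when $l=2$ and (C) holds.

For polyhedral data the limits are unnecessary.

**Proposition 2.2.** *Suppose that $\mathcal U$ and all $\mathcal V_j$ are polytopes, and that $f$ and all $g_j$ are affine in each argument separately. Then $\bar x\in F$ is robust efficient if and only if Theorem* 2.2(iii) *holds with constant sequences and $\epsilon_k=0$.*

*Proof.* Only necessity needs proof. Since $\sigma$ is polyhedral, so is the set $P$ in Theorem 2.2(ii). For affine $h$,
$$E(h)=\{\nabla h\}\times[-h(\bar x),\infty).$$
Hence, for each vertex $u$ of $\mathcal U$ and each vertex $v$ of $\mathcal V_j$, the sets $\bigcup_{\mu\ge0}E(h_{\mu,u})$ and $\bigcup_{\lambda\ge0}E(\lambda g_j(\cdot,v))$ are polyhedral cones. Every member of $\mathcal H$ is a sum of members associated with vertices, and $E$ is additive on affine functions. So $K$ is the sum of these finitely many cones. Thus $P+K$ is closed and contains $(0,0)$. Decompose $(0,0)$ as in the proof of (ii) ⇒ (iii). □

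Even for such data, Isermann's theorem [10] that efficient solutions of linear problems are properly efficient does not extend to the notions used here. In the three-objective problem of Example 2.2, $w_3>0$ and $h_{w,u}(0)=0$ force $b=1$, so every coordinate of the gradient is negative. By Theorem 2.3, the robust efficient point $0$ is not properly robust efficient.

The last example explains why hull efficiency is used when (C) fails.

**Example 2.3.** Let $n=1$, $l=2$, $m=0$, $\mathcal U=\{1,2\}$ and $\bar x=0$, with
$$f(x,1)=(x,2-3x),\qquad f(x,2)=(2-x,0).$$
Then $Y(0)=\{(0,2),(2,0)\}$, and $x=1$ satisfies (1.1).

Now replace $f(x,2)$ by $(2-x,\max\{0,2x-1\})$. Inclusion (1.1) for the first scenario forces $2/3\le x\le2$. For such $x$, the new second outcome lies below neither point of $Y(0)$. So $\bar x$ has become robust efficient, although the data near $\bar x$ are unchanged. Under (A1) and (A2) alone, therefore, no local condition characterizes robust efficiency.

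## 3. Sequential optimality conditions II

We now replace the $\epsilon$-subgradients by exact subgradients at one nearby point. The corresponding result of Lee and Lee [15, Theorem 3.1] controls only the sum of the complementarity terms. A penalty argument, like the one used for smooth programs in [1], controls each term separately and produces exact worst-case scenarios.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $\bar x\in F$. The following are equivalent:*

(i) *$\bar x$ is a hull efficient solution of* (RUMP) *(equivalently, when* (C) *holds, a robust efficient solution);*

(ii) *there exist $\bar u\in\mathcal U$ and $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$, $i=1,\dots,l$, and sequences $x^k\to\bar x$, $w^k\ge e$,*
$$\mu^{k,s}\in\mathbb R^l_+,\quad u^{k,s}\in\mathcal U,\quad\xi^{k,s}\in\partial\langle\mu^{k,s},f(\cdot,u^{k,s})\rangle(x^k),\qquad s=1,\dots,n,$$
$$\lambda^k_j\ge0,\quad v^k_j\in\mathcal V_j,\quad\zeta^k_j\in\partial(\lambda^k_jg_j(\cdot,v^k_j))(x^k),\qquad j=1,\dots,m,$$
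*such that* (2.5) *holds and, with $\phi_k$ as in* (2.7) *and for all $s$ and $j$,*
$$\phi_k(x^k)\to0,\qquad0\le h_{\mu^{k,s},u^{k,s}}(x^k)\to0,\qquad0\le\lambda^k_jg_j(x^k,v^k_j)\to0.\tag{3.1}$$

*In* (ii) *one can also arrange that at most $n$ of the $\mu^{k,s}$ and $\lambda^k_j$ are nonzero for each $k$, that $u^{k,s}$ maximizes $\langle\mu^{k,s},f(x^k,\cdot)\rangle$ over $\mathcal U$, and that $v^k_j$ maximizes $\lambda_j^kg_j(x^k,\cdot)$ over $\mathcal V_j$.*

*Proof.* (i) ⇒ (ii). Take $\bar u$, $\nu_i$ and $w^k$ from Theorem 2.2(iii). Let $z^k$ be the unique minimizer over $D$ of
$$Q_k(x):=\phi_k(x)+\tfrac12\|x-\bar x\|^2.$$
By (2.8) and (2.9),
$$\tfrac12\|z^k-\bar x\|^2\le\phi_k(\bar x)-\phi_k(z^k)\le\eta_k(1+\|z^k-\bar x\|).$$
So $z^k\to\bar x$, and then (2.8) and (2.9) give $\phi_k(z^k)\to0$.

Let $\mathcal H_0$ consist of the zero function, the $h_{w,u}$ with $w\in\Delta_0$ and $u\in\mathcal U$, and the $g_j(\cdot,v)$ with $v\in\mathcal V_j$. Their pointwise maximum $H$ is finite, convex and nonnegative, and it vanishes exactly on $D$. Fix $k$, and for $\rho>0$ let $x_\rho$ minimize $Q_k+\rho H$ over $\mathbb R^n$. Then
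$$Q_k(x_\rho)+\rho H(x_\rho)\le Q_k(z^k).\tag{3.2}$$
Since $Q_k$ is coercive, the points $x_\rho$ are bounded and $H(x_\rho)\to0$ as $\rho\to\infty$. By (3.2), every cluster point minimizes $Q_k$ over $D$. Hence $x_\rho\to z^k$, and (3.2) gives $\rho H(x_\rho)\to0$.

Choose $\rho_k$ so large that $x^k:=x_{\rho_k}$ satisfies
$$\|x^k-z^k\|+|\phi_k(x^k)-\phi_k(z^k)|+\rho_kH(x^k)\le1/k.$$
Then $x^k\to\bar x$ and $\phi_k(x^k)\to0$. By the optimality of $x^k$ and Lemma 1.1(b),
$$\bar x-x^k-\sum_{i=1}^lw^k_i\nu_i=\sum_p\theta_p\xi_p,$$
where the sum is finite and
$$\theta_p>0,\quad\sum_p\theta_p\le\rho_k,\quad h_p\in\mathcal H_0,\quad h_p(x^k)=H(x^k),\quad\xi_p\in\partial h_p(x^k).$$
Applying Lemma 2.2(a) to the vectors $\theta_p\xi_p$ and the numbers $\theta_p$, we may assume that there are at most $n$ terms.

Discard the terms that come from the zero function. A term with $h_p=h_{w,u}$ gives $\mu^{k,s}:=\theta_pw$, $u^{k,s}:=u$ and $\xi^{k,s}:=\theta_p\xi_p$. For each $j$ that occurs, sum over the terms with $h_p=g_j(\cdot,v_p)$ and put
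$$\lambda^k_j:=\sum\theta_p,\qquad v^k_j:=\frac1{\lambda^k_j}\sum\theta_pv_p,\qquad\zeta^k_j:=\sum\theta_p\xi_p.$$
Concavity gives $\lambda^k_jg_j(\cdot,v^k_j)\ge\sum\theta_pg_j(\cdot,v_p)$. Equality holds at $x^k$ because $g_j(x^k,v^k_j)\le H(x^k)$. Hence $\zeta^k_j\in\partial(\lambda^k_jg_j(\cdot,v^k_j))(x^k)$. Set all remaining multipliers and subgradients equal to zero, with arbitrary scenarios.

Now $r^k=\bar x-x^k\to0$. Each of the values $h_{\mu^{k,s},u^{k,s}}(x^k)$ and $\lambda^k_jg_j(x^k,v^k_j)$ equals $H(x^k)$ times a number in $[0,\rho_k]$, so it lies in $[0,1/k]$. This proves (3.1). The scenarios with nonzero multipliers attain the maximum defining $H(x^k)$, which proves the last assertion.

(ii) ⇒ (i). The convex function
$$L_k:=\phi_k+\sum_{s=1}^nh_{\mu^{k,s},u^{k,s}}+\sum_{j=1}^m\lambda^k_jg_j(\cdot,v^k_j)$$
satisfies $r^k\in\partial L_k(x^k)$ and $L_k(x^k)\to0$. Inequality (2.8) uses only $w^k\ge e$ and $\nu_i\in\partial f_i(\cdot,\bar u)(\bar x)$, so it holds here too. For $x\in D$ we obtain
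$$0\ge-\psi(f(x,\bar u))\ge\phi_k(x)\ge L_k(x)\ge L_k(x^k)+\langle r^k,x-x^k\rangle\to0.$$
By Lemma 2.1, $f(x,\bar u)\in M$ for all $x\in D$, and (2.1) gives (i). □
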